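\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\hh}{\mathfrak h}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Adverse control problems with limited information:\\ between relaxed and hyperrelaxed controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warga's relaxed and hyperrelaxed extensions of an adverse control problem describe a second player who follows the oscillations of the first either not at all or perfectly. We find the proper extension when his information has a finite rate. The first player uses controls with $N$ equal steps. The second observes the past, receives $NR$ nats about the control in advance ($R>0$), and learns more through a finite noisy channel, which may depend on the state and on the first player's control. We assume bounded Lipschitz dynamics, a Lipschitz terminal cost, a free endpoint, and a continuous channel with fixed support and log-Lipschitz capacity. The upper and lower values then converge to the value of a deterministic adverse problem with one state constraint on mutual information. We prove a pointwise maximum principle for this problem, in which the adverse response is a Gibbs measure with nonincreasing temperature. Without the channel, the value passes continuously from the relaxed to the hyperrelaxed one as $R$ grows. Consequently, boundedly many scenarios certify any level below the relaxed value, whereas a level strictly between the two values requires exponentially many in $N$. We identify the exponent for all but countably many such levels.
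\end{abstract}

\section{Introduction}

Two players act on the system
\begin{equation}\label{sys}
x(t)=x_0+\int_0^t f(s,x(s),u(s),v(s))\,ds,\qquad t\in[0,1].
\end{equation}
The first commits to $u(\cdot)$ and wants $g(x(1))$ to be small. The second chooses $v(\cdot)$ and wants it to be large. In an adverse control problem the second player is told $u(\cdot)$ beforehand, so that the value is $\inf_u\sup_v g(x(1))$.

Minimizing sequences may oscillate, and Warga \cite{W72} introduced two extensions to describe their limits. In the relaxed problem the two controls oscillate independently. In the hyperrelaxed problem they may be correlated in any way. The values satisfy $J_{RP}\le J_{HP}$, the inequality can be strict, and $J_{HP}$ is the original value. Each extension has its own maximum principle, given in \cite{W72} for smooth data. Lipschitz data are studied by Warga \cite{W91} and by Palladino \cite{P}, who uses mollification to reach pointwise conditions. Vinter \cite{V} treats an adversary who selects a parameter in a compact metric space.

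As \cite{P} explains, the choice between the extensions is a matter of information: the relaxed problem suits a second player who detects only averages of $u$, and the hyperrelaxed one a player who detects $u(t)$ itself. This leaves out the case in which he learns at a rate comparable to the rate at which $u$ switches. Our purpose is to find the extension, and the maximum principle, that govern this case.

We let $u$ have $N$ equal steps. The second player sees the past, receives one of at most $e^{NR}$ messages about $u$ in advance, and receives one symbol per step through a finite channel of capacity $C(t,x,u)$. Both players can influence this channel. Let $\mu_t$ be the joint distribution of the oscillating controls at time $t$, and $I_\mu(t)$ its mutual information. The new extension is the hyperrelaxed problem in which the second player must respect the state constraint
\begin{equation}\label{intro}
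R+\int_0^t\Big(\int C(s,x(s),u)\,d\mu_s-I_\mu(s)\Big)ds\ \ge 0,\qquad t\in[0,1].
\end{equation}
Write $J(R)$ for its value. The endpoint is free. The hypotheses, listed in section \ref{s:ass}, are Lipschitz conditions on $f$, $g$ and $\log C$, boundedness of $f$, and continuity and fixed support of the channel. We prove three results.
\begin{itemize}
\item For $R>0$ the extension has a solution and is proper: the upper and lower values of the $N$-step problem tend to $J(R)$ (theorem \ref{t:proper}).
\item Without the channel, $J$ is continuous on $[0,\infty]$, with $J(0)=J_{RP}$ and $J(\infty)=J_{HP}$. Its inverse gives the exponential growth rate of the number of scenarios needed to certify a level in $(J_{RP},J_{HP})$, apart from at most countably many levels, where we obtain exponential bounds (theorem \ref{t:scen}).
\item For $0<R<\infty$, every minimizer satisfies a pointwise maximum principle (theorem \ref{t:mp}). The maximum over $v$ in the hyperrelaxed Hamiltonian is replaced by a free energy, whose temperature is the costate of \eqref{intro}.
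\end{itemize}
The second result concerns the classical problem. It applies to every method that bounds the value from below by solving the problem against finitely many disturbances, for instance scenario generation \cite{Z}, however these are selected. Bounds on the number of policies in two-stage robust optimization, a related quantity, are studied in \cite{K}.

The coding ideas come from information theory. The closest results are Berger's source coding game \cite{B} and the information constraint of Gossner, Hern\'andez and Neyman \cite{GHN} for a forecaster who guides an agent; see also \cite{CPC,LT}. They concern a stage payoff or a target distribution, and a fixed means of communication. Here the payoff and the channel depend nonlinearly on the trajectory, and the responses satisfying \eqref{intro} need not form a convex set. A bound on expected information is therefore insufficient, and we show that \eqref{intro} holds almost surely in the limit. The Gibbs form of a best response is familiar from rate-distortion theory and rational inattention \cite{Bl,SRM}. The new points in theorem \ref{t:mp} are its coupling with the adjoint inclusion and the condition for the first player, whose control changes the set of admissible responses. We borrow the mollification of the data from \cite{P}, but use none of its theorems.

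Sections 2--5 contain notation, the problem, the hypotheses and the extensions. Sections 6 and 7 contain the lemmas. The main theorems are proved in section 8, and section 9 solves a class of examples.

\section{Preliminaries and Notations}

Let $U,V$ be compact metric spaces; products carry the sum metric. We denote by $\cS$, $\cS_P$, $\cQ$ the sets of measures $\sigma=\sigma_t\,dt$, $\nu=\nu_t\,dt$, $\mu=\mu_t\,dt$, $t\in[0,1]$, where $\sigma_t,\nu_t,\mu_t$ are probabilities on $U$, $V$, $U\times V$ respectively. These sets are compact for weak convergence, which we metrize by the Kantorovich distance $\rho$. An \emph{integrand} is a bounded function, measurable in $t$ and continuous in the controls. Its integral depends continuously on the measure. Ordinary controls, identified with Dirac families $\delta_u$, $\delta_v$, $\delta_{u,v}$, are dense \cite[Ch.~IV]{W72}. We write $\cQ(\sigma)$ for the set of $\mu$ with $U$-marginals $\sigma_t$, $\sigma\times\nu$ for $(\sigma_t\times\nu_t)dt$, and $\|\cdot\|$ for the total variation norm.

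Logarithms are natural, $D$ is relative entropy and $I$ is mutual information. If $\mu$ has marginals $\sigma,\nu$, we set
\[
I_\mu(t):=I(\mu_t)=D(\mu_t\,\|\,\sigma_t\times\nu_t)\in[0,\infty].
\]
Recall that $I$ is convex when the first marginal is fixed, that it does not increase when maps are applied separately to $u$ and $v$, and that $I_\mu(t)\le D(\mu_t\|\sigma_t\times q)$ for every probability $q$ on $V$. Let $\mu^{[j]}$ be obtained from $\mu$ by moving $v$ to the nearest of the first $j$ terms of a dense sequence. Then
\begin{equation}\label{quant}
I_{\mu^{[j]}}\le\min\{I_\mu,\log j\},\qquad \sup_\mu\rho(\mu^{[j]},\mu)\to0 .
\end{equation}

For $\tau\in[0,1]$ and $\varphi\in C([0,1]\times U\times V)$, define the continuous function on $\cQ$
\[
L^\sigma_{\tau,\varphi}(\mu):=\int_0^\tau dt\int\Big[\varphi(t,u,v)-\log\int e^{\varphi(t,u',v)}\sigma_t(du')\Big]\mu_t(du,dv).
\]
Then
\begin{equation}\label{DV}
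\int_0^\tau I_\mu\,dt=\sup_\varphi L^\sigma_{\tau,\varphi}(\mu)\qquad\text{for }\mu\in\cQ(\sigma).
\end{equation}
Indeed, by the Donsker--Varadhan formula \cite[\S1.4]{DE}, the left side is the supremum of $\int_{t\le\tau}\varphi\,d\mu-\int_{t\le\tau}(e^\varphi-1)\,d(\sigma\times\nu)$, over continuous or over bounded Borel $\varphi$. One inequality follows from $\log r\le r-1$, and the other by using the square bracket as a test function. By \eqref{DV},
\begin{equation}\label{lsc}
\int_0^\tau I_\mu\le\liminf_j\int_0^\tau I_{\mu^j}\quad\text{if }\mu^j\in\cQ(\sigma^j),\ \mu^j\to\mu,\ \|\sigma^j-\sigma\|\to0 .
\end{equation}

A channel is a stochastic matrix $W(b|a)$, with $a,b$ in finite sets $A,B$. Its capacity $C\le\log|B|$ is the largest mutual information between input and output. We use two classical facts \cite[Ch.~4, 5]{G}.
\begin{itemize}
\item[$C1)$] The optimal output law $Q$ is unique, and $D(W(\cdot|a)\|Q)\le C$ for all $a$. Both $C$ and $Q$ are continuous in $W$.
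\item[$C2)$] For $r<C$ there is $\beta>0$ such that, for all large $\ell$, some code of length $\ell$ has at least $e^{\ell r}$ words and maximal error probability at most $e^{-\beta\ell}$.
\end{itemize}
We also use the minimax theorem \cite{F}: $\max_X\inf_Y=\inf_Y\max_X$ for a real function that is concave and upper semicontinuous on a compact convex set $X$ and affine on a convex set $Y$.

\section{Original Problem Statement}

Let $t_k=k/N$ and $T_k=[t_k,t_{k+1})$ for $0\le k<N$. Let $\cU_N$ be the set of controls equal to a constant $u_k\in U$ on each $T_k$. The first player chooses $u\in\cU_N$, and an informant of the second player sees it. A \emph{protocol} consists of the following Borel rules.
\begin{enumerate}
\item Before time $0$ the informant sends $m=m(u)\in\{1,\dots,M\}$, where $M\le e^{NR}$.
\item On $T_k$ the second player's control $v(t)\in V$ is a function of $t$, $m$, $u_0,\dots,u_{k-1}$ and $b_0,\dots,b_{k-1}$.
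\item During $T_k$ the informant sends $a_k=a_k(u,b_0,\dots,b_{k-1})\in A$. The second player receives $b_k\in B$, drawn with conditional law $W(\cdot|t_k,x(t_k),u_k,a_k)$.
\end{enumerate}
The state obeys \eqref{sys}, so rule 2 includes feedback from $x(t_k)$. The lower and upper values are
\[
(OP_N)\qquad J_N^-:=\sup_{\rm protocols}\ \inf_{u\in\cU_N}\E\,g(x(1))\ \le\ J_N^+:=\inf_{{\rm laws\ of\ }u}\ \sup_{\rm protocols}\E\,g(x(1)).
\]
In $J_N^+$ the informant sees the realization of $u$. We say that there is \emph{no channel} if $B$ is a singleton; then $C=0$.

\section{Assumptions}\label{s:ass}

The following hold throughout, for some $K\ge1$.
\begin{itemize}
\item[$H1)$] $f:[0,1]\times\R^n\times U\times V\to\R^n$ is Borel, continuous in $(x,u,v)$ and $K$-Lipschitz in $x$, and $|f|\le K$.
\item[$H2)$] $g:\R^n\to\R$ is $K$-Lipschitz.
\item[$H3)$] For each $(a,b)$, the function $W(b|t,x,u,a)$ is continuous in $(t,x,u)$, and is either everywhere positive or identically zero. The capacity satisfies $C(t,x,u)\le e^{K|x-x'|}C(t,x',u)$.
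\end{itemize}
The last inequality holds, for some $K$, if $C$ is independent of $x$, or if it is Lipschitz in $x$ and bounded away from zero. It implies that $C$ is Lipschitz in $x$. Along trajectories, $y=(t,x,u)$ stays in the compact set $Y:=[0,1]\times\{|x-x_0|\le K\}\times U$.

\section{Relaxed, Hyperrelaxed and Intermediate Problems}

For $\mu\in\cQ$, let $x_\mu$ solve $\dot x=\int f(t,x,u,v)\,d\mu_t$, $x(0)=x_0$. By Gronwall's lemma, $\mu\mapsto x_\mu$ is continuous into $C([0,1];\R^n)$, and
\begin{equation}\label{gron}
\|x_\mu-x_{\mu'}\|_\infty\le Ke^K\|\mu-\mu'\|.
\end{equation}
Set $C_\mu(t):=\int C(t,x_\mu(t),u)\,d\mu_t$. The \emph{information reserve} and its \emph{deficit} are
\[
z_\mu(t):=R+\int_0^t(C_\mu-I_\mu)\,ds,\qquad d(\mu):=\sup_t\,\max\{-z_\mu(t),0\}.
\]
The set of admissible responses $\cA(\sigma):=\{\mu\in\cQ(\sigma):z_\mu\ge0\}$ contains all products $\sigma\times\nu$, and is compact by \eqref{lsc}. Our extension is
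\[
(IP)\qquad \text{Minimize }\ \Phi(\sigma):=\max_{\mu\in\cA(\sigma)}g(x_\mu(1))\ \text{ over }\sigma\in\cS ,
\]
and $J(R)$ is its infimum. Warga's problems $(RP)$ and $(HP)$, with values $J_{RP}$ and $J_{HP}$, are obtained by replacing $\cA(\sigma)$ with $\{\sigma\times\nu:\nu\in\cS_P\}$ and with $\cQ(\sigma)$.

Unless stated otherwise, $0<R<\infty$. The next lemma plays the role of a neighbouring feasible trajectory estimate.

\begin{lem}\label{l:repair}
Let $\kappa:=K+2K^2$ and $\mu\in\cQ(\sigma)$, with $d(\mu)<\infty$. For $0<\eta\le e^{-\kappa}$ there is $\mu'\in\cQ(\sigma)$ such that
\[
z_{\mu'}\ge\eta R-d(\mu),\qquad\|\mu'-\mu\|\le2\eta e^\kappa,\qquad K\|x_{\mu'}-x_\mu\|_\infty\le\eta e^\kappa .
\]
Moreover, with $\Lambda_0:=2K^2e^\kappa/R$,
\begin{equation}\label{exact}
g(x_\mu(1))\le\Phi(\sigma)+\Lambda_0\,d(\mu).
\end{equation}
\end{lem}

\begin{proof}
Fix $v_0\in V$, and put $\eta_t=\eta e^{\kappa t}$ and $\mu'_t=(1-\eta_t)\mu_t+\eta_t\,\sigma_t\times\delta_{v_0}$. Gronwall's lemma gives
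\[
|x_{\mu'}(t)-x_\mu(t)|\le\int_0^te^{K(t-s)}2K\eta_s\,ds\le\eta_t/K .
\]
Hence $C_{\mu'}\ge(1-\eta_t)C_\mu$ by $H3)$, while $I_{\mu'}\le(1-\eta_t)I_\mu$ by convexity. Integrating by parts,
\[
z_{\mu'}(t)\ge R+\int_0^t(1-\eta_s)\dot z_\mu\,ds=\eta R+(1-\eta_t)z_\mu(t)+\int_0^tz_\mu\dot\eta_s\,ds\ge\eta R-d(\mu).
\]
If $0<d(\mu)\le Re^{-\kappa}$, the choice $\eta=d(\mu)/R$ gives \eqref{exact}. If $d(\mu)>Re^{-\kappa}$, then \eqref{exact} holds because any two costs differ by at most $2K^2$. The case $d(\mu)=0$ is the definition of $\Phi$.
\end{proof}

\section{Preliminary Results: Coding and Gibbs Measures}

We first show that random oscillations confine every protocol to $\cA(\sigma)$.

\begin{lem}\label{l:conv}
Let $\sigma\in\cS$, and let the $u_k$ be independent with laws $\sigma^N_k:=N\int_{T_k}\sigma_t\,dt$. For each $N$ choose any protocol, and put $\mu^N:=\delta_{u,v}$. Every weak limit point of the laws of $\mu^N$ is concentrated on $\cA(\sigma)$.
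\end{lem}

\begin{proof}
Put $\sigma^N_t=\sigma^N_k$ on $T_k$. Step averages of a bounded function converge to it in $L^1$. Using finite nets, we get for each compact $\mathcal F\subset C(U)$
\begin{equation}\label{avg}
\int_0^1\sup_{\psi\in\mathcal F}\Big|\int\psi\,d(\sigma^N_t-\sigma_t)\Big|dt\to0 .
\end{equation}
Together with Chebyshev's inequality, this gives $\delta_u\to\sigma$ in probability. Limit laws are therefore concentrated on $\cQ(\sigma)$.

Fix $\tau$ and $\varphi$; all sums below are over $t_k<\tau$. Let $y_k=(t_k,x(t_k),u_k)$, let $Q(\cdot|y)$ be as in $C1)$, and define
\begin{align*}
\xi_k&:=\log\frac{W(b_k|y_k,a_k)}{Q(b_k|y_k)},\\
\zeta_k&:=N\int_{T_k}\Big[\varphi(t,u_k,v(t))-\log\int e^{\varphi(t,u',v(t))}\sigma^N_k(du')\Big]dt .
\end{align*}
Consider an auxiliary experiment, with expectation $\E'$, in which $m$ is uniform and independent of $u$, each $b_k$ is drawn from $Q(\cdot|y_k)$, and $v$ is computed by the same rule. There $u_k$ is independent of $(m,u_0,b_0,\dots,u_{k-1},b_{k-1})$, which determines $v$ on $T_k$. By Jensen's inequality in $t$, the conditional expectation of $e^{\zeta_k}$ is at most $1$. Thus $\E'\exp\sum\zeta_k\le1$. In the true experiment the factor $\exp(-\sum\xi_k)$ replaces $W$ by $Q$. Bounding the term $m=m(u)$ by the sum over all $m$, we obtain
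\[
\E\exp\sum(\zeta_k-\xi_k)\le M\,\E'\exp\sum\zeta_k\le e^{NR}.
\]
So, for $\gamma>0$, we have $\sum\zeta_k\le N(R+\gamma)+\sum\xi_k$ with probability at least $1-e^{-N\gamma}$.

By $H3)$ the nonzero entries of $W$ are bounded below on $Y$. By $C1)$ and continuity, so are the corresponding entries of $Q$. Hence the $\xi_k$ are uniformly bounded. Given $u$ and the earlier outputs, the mean of $\xi_k$ is at most $C(y_k)$. Chebyshev's inequality for martingales gives $\sum\xi_k\le\sum C(y_k)+N\gamma$ with probability tending to $1$.

By \eqref{avg} and the uniform continuity of $C$ on $Y$,
\[
\frac1N\sum\zeta_k=L^\sigma_{\tau,\varphi}(\mu^N)+o(1),\qquad\frac1N\sum C(y_k)=\int_0^\tau C_{\mu^N}\,dt+o(1),
\]
uniformly over all outcomes. Both main terms are continuous functions on $\cQ$. Under any limit law we thus have $L^\sigma_{\tau,\varphi}(\mu)\le R+\int_0^\tau C_\mu$ almost surely. Apply this to countable dense sets of $\tau$ and $\varphi$, and use \eqref{DV} and monotone convergence.
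\end{proof}

For the opposite direction we need the type covering lemma, due to Berger (see \cite{B,CK}). The \emph{type} of a word is the empirical distribution of its letters.

\begin{lem}\label{l:cover}
Let $U',V'$ be finite, let $\lambda$ be a probability on $U'\times V'$ with first marginal $s$, and let $\gamma,\eps>0$. There is $\delta>0$ such that, for all large $\ell$, some dictionary of at most $e^{\ell(I(\lambda)+\gamma)}$ words in $(V')^\ell$ has the following property. Every word in $(U')^\ell$ of type within $\delta$ of $s$ has a partner in the dictionary with joint type within $\eps$ of $\lambda$.
\end{lem}

\begin{proof}
For small $\delta$ and large $\ell$, each such type $s'$ is the first marginal of a joint type $\lambda'$ within $\eps$ of $\lambda$, with $I(\lambda')<I(\lambda)+\gamma/3$. Draw $\lceil e^{\ell(I(\lambda)+2\gamma/3)}\rceil$ words independently and uniformly among those whose type is the second marginal of $\lambda'$. Each has joint type $\lambda'$ with a given word of type $s'$ with probability at least $(\ell+1)^{-|U'||V'|}e^{-\ell I(\lambda')}$ \cite[Ch.~2]{CK}. The probability that all fail is doubly exponentially small, so some draw serves every word of type $s'$. Take the union over the polynomially many $s'$.
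\end{proof}

\begin{lem}\label{l:ach}
Let $\mu\in\cA(\sigma)$ and $\eps>0$. There are $R'<R$, an open neighbourhood $O$ of $\sigma$ and, for each large $N$, a protocol with $M\le e^{NR'}$ such that
\[
\mathbb P\big(\rho(\delta_{u,v},\mu)<\eps\big)\ge1-\eps\qquad\text{for every }u\in\cU_N\cap O .
\]
If there is no channel, $v$ is a step control determined by $m$ alone.
\end{lem}

\begin{proof}
By lemma \ref{l:repair} we may assume that $z_\mu\ge8\gamma$ for some $\gamma>0$.

\textbf{Step 1: codes.} For $y^0\in Y$, apply $C2)$ with $r=C(y^0)-\gamma/2$. On a neighbourhood of $y^0$ we have $|C(y)-C(y^0)|<\gamma/2$ and, by $H3)$, $W(b|y,a)\le e^{\beta/2}W(b|y^0,a)$. If the parameter varies from letter to letter in this neighbourhood, the error probability is still at most $e^{-\beta\ell/2}$. Choose a finite subcover, and $\delta>0$ such that every ball of radius $\delta$ in $Y$ lies in one of its members. Each $y\in Y$ then has codes of length $\ell$ with at least $e^{\ell(C(y)-\gamma)}$ words, whose error tends to zero uniformly over parameters within $\delta$ of $y$. On that ball $C$ varies by at most $\gamma$. Decrease $\eps$ so that $\rho(\mu',\mu)<\eps$ implies $\|x_{\mu'}-x_\mu\|_\infty<\delta/3$.

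\textbf{Step 2: discretization.} Partition $U$ and $V$ into finitely many Borel cells of diameter less than $\min\{\delta/3,\eps/10\}$, those of $U$ having boundaries that are null for $\int\sigma_t\,dt$. Let $U',V'$ be sets of representatives. Divide $[0,1]$ into $L$ equal blocks, and assign each step to the block containing $t_k$. Let $\lambda_i$ be the average over block $i$ of the image of $\mu_t$ on $U'\times V'$, and let $s_i$ be its first marginal. Set $y_{i,u'}=(i/L,x_\mu(i/L),u')$ and $c_i=\sum_{u'}s_i(u')C(y_{i,u'})$.

Passing to the image does not increase $I$. As $L\to\infty$ the block averages converge in $L^1$, and $I$ is continuous on a finite simplex. We can therefore fix $L$ with $(1+K)/L<\delta/3$, $1/L<\eps/10$, and
\begin{equation}\label{budget}
\frac1L\sum_{l\le i}I(\lambda_l)\le\int_0^{i/L}I_\mu+\gamma,\qquad
\frac1L\sum_{l<i}c_l\ge\int_0^{i/L}C_\mu-2\gamma\qquad(1\le i\le L).
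\end{equation}
Take $O$ small and $N$ large. For $u\in\cU_N\cap O$, the type of the quantized control in block $i$ is then as close to $s_i$ as we wish, by the portmanteau theorem. Lemma \ref{l:cover} provides a dictionary for each block. Concatenating partners gives a step control $v^*=v^*(u)$. Both $\mu$ and $\delta_{u,v^*}$ are carried to the finite set $\{i/L\}_i\times U'\times V'$ by displacements of at most $3\eps/10+1/N$, and their images are as close as we wish. We thus arrange that $\rho(\delta_{u,v^*},\mu)<\eps$.

\textbf{Step 3: transmission.} The informant writes the $L$ dictionary indices consecutively in binary. With $R'=R-\gamma$, the first $\lfloor NR'/\log2\rfloor$ bits form $m$. The others are sent in order, as follows. For each $(i,u')$ with $s_i(u')>0$, the steps of block $i$ at which $u_k$ lies in the cell of $u'$ carry one word of the code attached to $y_{i,u'}$. The informant knows these steps in advance. The second player knows them at the end of the block, when he decodes.

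By \eqref{budget}, the first $i$ indices occupy at most $N(\int_0^{i/L}I_\mu+2\gamma)+O(1)$ nats. For small $O$ and large $N$, block $l$ carries at least $N(c_l-2\gamma)/L$ nats. The amount available before block $i$ is therefore at least
\[
N\Big(R+\int_0^{i/L}C_\mu-5\gamma\Big)-O(1)\ \ge\ N\Big(\int_0^{i/L}I_\mu+3\gamma\Big)-O(1).
\]
Every index arrives in time, and the second player plays the corresponding word. With no channel, all the indices fit in $m$.

Suppose that no decoding error occurs before block $i$. Then $v=v^*$ up to the end of that block. The parameters $(t_k,x(t_k),u_k)$ in the block are thus deterministic, and lie within $\delta$ of the corresponding $y_{i,u'}$. By Step 1 the conditional probability of an error tends to zero, uniformly in $u$. The number of codewords is bounded, so $v=v^*$ with probability tending to $1$.
\end{proof}

The last lemma describes best responses when information has a price. Let $c(t,u,v)$ be an integrand, let $\theta(t)\ge0$ be bounded and measurable, and let $q\in\cS_P$. With $0\cdot\infty=0$, define
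\[
\Psi(\sigma,c,\theta):=\sup_{\mu\in\cQ(\sigma)}\Big\{\int c\,d\mu-\int_0^1\theta I_\mu\,dt\Big\},
\]
\begin{equation}\label{free}
\hh[c,\theta,q](t,u):=\begin{cases}\theta(t)\log\displaystyle\int e^{c(t,u,v)/\theta(t)}q_t(dv)&\text{if }\theta(t)>0,\\[2mm] \max_{v\in V}c(t,u,v)&\text{if }\theta(t)=0.\end{cases}
\end{equation}
The function $\hh$ is an integrand, and $|\hh|\le\sup|c|$.

\begin{lem}\label{l:gibbs}
$(i)$ $\Psi(\sigma,c,\theta)=\sup_q\int\hh[c,\theta,q]\,d\sigma$. In particular, $\Psi$ is Lipschitz in $\sigma$ for $\|\cdot\|$, with constant $\sup|c|$.

$(ii)$ Let $\mu$ attain $\Psi(\sigma,c,\theta)$, let $\nu$ be its $V$-marginal, and let $\hh=\hh[c,\theta,\nu]$. Then $\int\hh\,d\sigma=\Psi(\sigma,c,\theta)$. For a.e.\ $t$ with $\theta(t)=0$ we have $c=\hh$ $\mu_t$-a.e. For a.e.\ $t$ with $\theta(t)>0$,
\begin{equation}\label{gibbs}
\mu_t=e^{(c-\hh)/\theta}\,\sigma_t\times\nu_t,\qquad\int e^{(c-\hh)/\theta}\,\sigma_t(du)\le1\quad\text{for all }v\in V.
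\end{equation}

$(iii)$ Let $c^j,\theta^j$ be uniformly bounded, with $\int_0^1(\max_{u,v}|c^j-c|+|\theta^j-\theta|)\,dt\to0$, and let $q^j\to q$. Then
\begin{gather*}
\liminf_j\Psi(\sigma,c^j,\theta^j)\ge\Psi(\sigma,c,\theta),\\
\limsup_j\int\hh[c^j,\theta^j,q^j]\,d\sigma\le\int\hh[c,\theta,q]\,d\sigma .
\end{gather*}
\end{lem}

\begin{proof}
Write $\hh_q=\hh[c,\theta,q]$. Define $\mu^q\in\cQ(\sigma)$ by $\mu^q_t=e^{(c-\hh_q)/\theta}\sigma_t\times q_t$ where $\theta>0$. Elsewhere, let $v$ be a measurable maximizer of $c(t,u,\cdot)$. Since $I(\mu^q_t)\le D(\mu^q_t\|\sigma_t\times q_t)$, testing with $\mu^q$ gives $\Psi\ge\int\hh_q\,d\sigma$. Conversely, if $\mu\in\cQ(\sigma)$ has $V$-marginal $\nu$, then
\[
\int c\,d\mu_t-\theta I_\mu(t)=\int\hh_\nu\,d\sigma_t-\begin{cases}\theta\,D(\mu_t\|\mu^\nu_t)&\text{if }\theta(t)>0,\\ \int(\hh_\nu-c)\,d\mu_t&\text{if }\theta(t)=0.\end{cases}
\]
The subtracted term is nonnegative. This proves $(i)$, and all of $(ii)$ except the inequality in \eqref{gibbs}. For that inequality, note that $\nu$ maximizes $\int\hh_q\,d\sigma$. Replace $\nu_t$ by $(1-s)\nu_t+s\delta_v$ on an arbitrary measurable subset of $\{\theta\ge\eta\}$, $\eta>0$, and differentiate at $s=0$. Then let $v$ range over a countable dense set.

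By \eqref{quant}, the supremum defining $\Psi$ can be restricted to $\mu$ with bounded $I_\mu$. This gives the first part of $(iii)$. For the second, split $[0,1]$ into three sets. On $\{\theta=0\}$, use $\hh[c^j,\theta^j,q^j]\le\max_vc^j$. The set $\{0<\theta<\eta\}$ has small measure for small $\eta$. On $\{\theta\ge\eta\}$, replacing $(c^j,\theta^j)$ by $(c,\theta)$ changes the integral by $o(1)$, and concavity of the logarithm gives
\[
\hh_{q^j}\le\hh_q+\theta\int e^{(c-\hh_q)/\theta}\,d(q^j_t-q_t).
\]
After integration in $(t,u)$, the last term is a fixed integrand tested against $q^j-q$, so it tends to zero.
\end{proof}

\section{Perturbed Problems}

Let $f_j,g_j,C_j$ be the convolutions of $f,g,C$ in $x$ with a smooth probability density supported in the ball of radius $1/j$. They keep the bounds and Lipschitz constants of the data, differ from them by $O(1/j)$, and have bounded second derivatives in $x$ for each $j$. Let $x^j_\mu$ be the trajectory of $f_j$, and put $\Lambda=\Lambda_0+1$. For $\mu\in\cQ$ and $\iota\in L^1(0,1)$, define
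\[
z^j(t):=R+\int_0^t\Big(\int C_j(s,x^j_\mu(s),u)\,d\mu_s-\iota(s)\Big)ds,
\]
\[
G_j(\mu,\iota):=g_j(x^j_\mu(1))-\frac\Lambda j\log\Big(1+\sum_{i=1}^je^{-jz^j(i/j)}\Big)+\frac{z^j(1)}j .
\]
This is nonincreasing in $\iota$. Write $G_j(\mu):=G_j(\mu,I_\mu)$, with value $-\infty$ if $I_\mu\notin L^1$. By \eqref{lsc}, $G_j$ is upper semicontinuous on $\cQ(\sigma)$, so we may set
\[
\Phi_j(\sigma):=\max_{\mu\in\cQ(\sigma)}G_j(\mu).
\]

\begin{lem}\label{l:unif}
$\Phi_j\to\Phi$ uniformly on $\cS$. If $\mu^j$ attains $\Phi_j(\sigma^j)$, then $d(\mu^j)\to0$ and $g(x_{\mu^j}(1))\ge\Phi(\sigma^j)-o(1)$.
\end{lem}

\begin{proof}
For $\iota=I_\mu\in L^1$ we have $x^j_\mu=x_\mu+O(1/j)$ and $z^j=z_\mu+O(1/j)$, uniformly in $\mu$. Since $\dot z_\mu\le\log|B|$, the deficit computed on the grid $\{i/j\}$ is at least $d(\mu)-O(1/j)$. By \eqref{exact},
\begin{equation}\label{up}
G_j(\mu)\le g(x_\mu(1))-\Lambda d(\mu)+O(1/j)\le\Phi(\sigma)-d(\mu)+O(1/j).
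\end{equation}
Now let $\mu$ attain $\Phi(\sigma)$. By \eqref{quant} and the uniform continuity of $\mu\mapsto x_\mu$, the measure $\mu^{[j]}$ has deficit $o(1)$ and cost $\Phi(\sigma)+o(1)$, uniformly in $\sigma$. Hence $G_j(\mu^{[j]})\ge\Phi(\sigma)-o(1)-\Lambda j^{-1}\log(j+1)$. Together with \eqref{up}, this proves every assertion.
\end{proof}

The Hamiltonian is
\[
\cH(t,x,p,\theta,u,v):=p\cdot f(t,x,u,v)+\theta\,C(t,x,u),
\]
and $\cH_j$ is formed in the same way from $f_j,C_j$. Let $\mu$ attain $\Phi_j(\sigma)$, and take $\iota=I_\mu$. Put
\[
w_i:=\frac{e^{-jz^j(i/j)}}{1+\sum_le^{-jz^j(l/j)}},\qquad\theta(t):=\frac1j+\Lambda\sum_{i/j>t}w_i ,
\]
and let $p$ solve
\begin{equation}\label{adjj}
-\dot p=\int\partial_x\cH_j(t,x^j_\mu,p,\theta,u,v)\,d\mu_t,\qquad p(1)=\nabla g_j(x^j_\mu(1)).
\end{equation}
We call $(\mu,p,\theta)$ a \emph{$j$-extremal at $\sigma$}, and attach to it the integrand $c:=\cH_j(t,x^j_\mu(t),p(t),\theta(t),u,v)$. The function $\theta$ is nonincreasing, with $1/j\le\theta\le\Lambda+1$. The functions $p$, $\dot p$ and $c$ are bounded independently of $j$ and $\sigma$.

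\begin{lem}\label{l:first}
A $j$-extremal at $\sigma$ has the following properties.

$(i)$ There is $K_j$, depending only on $j$ and the data, such that for all $\mu'\in\cQ$ and $\iota'\in L^1$
\begin{multline*}
\Big|G_j(\mu',\iota')-G_j(\mu)-\int c\,d(\mu'-\mu)+\int_0^1\theta(\iota'-I_\mu)\,dt\Big|\\ \le K_j\big(\|\mu'-\mu\|+\|\iota'-I_\mu\|_{L^1}\big)^2 .
\end{multline*}

$(ii)$ $\mu$ attains $\Psi(\sigma,c,\theta)$.

$(iii)$ $\theta(0)R+\int_0^1\theta\,\dot z^j\,dt\le\big(\Lambda\log(j+1)+R+\log|B|\big)/j$.
\end{lem}

\begin{proof}
Let $\Delta x,\Delta z$ be the increments of $x^j_\mu,z^j$. They are uniformly of first order in $\|\mu'-\mu\|+\|\iota'-I_\mu\|_{L^1}$. Up to errors of second order in $L^1$, with the data evaluated along $x^j_\mu$,
\begin{align*}
\Delta\dot x&=\int f_j\,d(\mu'_t-\mu_t)+\Big(\int\partial_xf_j\,d\mu_t\Big)\Delta x,\\
\Delta\dot z&=\int C_j\,d(\mu'_t-\mu_t)+\Big(\int\partial_xC_j\,d\mu_t\Big)\Delta x-(\iota'-I_\mu).
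\end{align*}
Up to second order, the increment of $G_j$ is $p(1)\cdot\Delta x(1)+\int\theta\,\Delta\dot z\,dt$. Write the first term as $\int(\dot p\cdot\Delta x+p\cdot\Delta\dot x)\,dt$. The terms in $\Delta x$ cancel by \eqref{adjj}, and $(i)$ follows.

Let $\tilde\mu\in\cQ(\sigma)$ with $I_{\tilde\mu}\in L^1$; since $\theta\ge1/j$, no other competitors matter in $(ii)$. Take $\mu'=\mu+s(\tilde\mu-\mu)$ and $\iota'=I_\mu+s(I_{\tilde\mu}-I_\mu)\ge I_{\mu'}$. Then $G_j(\mu',\iota')\le G_j(\mu')\le G_j(\mu)$. Letting $s\downarrow0$ in $(i)$ gives $(ii)$.

The left side of $(iii)$ equals $\Lambda\sum_iw_iz^j(i/j)+z^j(1)/j$. Use $jz^j(i/j)\le\log(1/w_i)$ and $\sum_iw_i\log(1/w_i)\le\log(j+1)$.
\end{proof}

\section{Main Theorems}

\begin{thm}\label{t:proper}
Assume $H1)$--$H3)$ and $0<R<\infty$. Then $(IP)$ has a minimizer $\bar\sigma$, and
\[
\lim_NJ_N^-=\lim_NJ_N^+=J(R).
\]
The first player secures this value in the limit by drawing the $u_k$ independently from the step averages of $\bar\sigma$. If there is no channel, the second player secures it in the limit with lists of at most $e^{NR}$ open-loop step controls, one of which is selected by the message.
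\end{thm}

\begin{proof}
By lemma \ref{l:conv}, drawing from $\sigma$ holds every protocol to an expected cost of at most $\Phi(\sigma)+o(1)$. Hence $\limsup J_N^+\le J(R)$.

Fix $\eps>0$. For each $\sigma$, apply lemma \ref{l:ach} to a measure attaining $\Phi(\sigma)$. We obtain an open neighbourhood $O_\sigma$, and protocols of rate $R'_\sigma<R$ whose expected cost is at least $\Phi(\sigma)-\eps$ on $\cU_N\cap O_\sigma$. Finitely many $O_\sigma$ cover $\cS$. The informant names one that contains $u$, and its protocol is then used. For large $N$ this takes at most $e^{NR}$ messages. Hence $\liminf J_N^-\ge J(R)-\eps$. With no channel these protocols are lists.

Finally, let $\sigma'\in O_\sigma$. A control drawn from $\sigma'$ lies in $O_\sigma$ with probability tending to $1$. Applying lemma \ref{l:conv} to the protocols of $O_\sigma$ gives $\Phi(\sigma')\ge\Phi(\sigma)-\eps$. Thus $\Phi$ is lower semicontinuous, and it attains its minimum.
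\end{proof}

A \emph{scenario} is a Borel rule giving $v(t)$ on $T_k$ as a function of $t,u_0,\dots,u_{k-1}$. Open-loop controls and sampled state feedbacks are examples. A family of scenarios \emph{certifies the level $\alpha$} if, for every $u\in\cU_N$, one of them gives $g(x(1))\ge\alpha$. Let $M_N(\alpha)$ be the least size of such a family, or $\infty$ if there is no finite one.

\begin{thm}\label{t:scen}
Assume $H1)$, $H2)$ and that there is no channel. Then $J$ is continuous and nondecreasing on $[0,\infty]$, and
\[
J(0)=J_{RP},\qquad J(\infty)=J_{HP},\qquad J(R)\le J_{RP}+K^2e^K\sqrt{2R}.
\]
Moreover:
\begin{itemize}
\item[$i)$] if $\alpha<J_{RP}$, then $\sup_NM_N(\alpha)<\infty$;
\item[$ii)$] if $J_{RP}<\alpha<J_{HP}$, then $J^{-1}(\alpha)$ is an interval $[R_-,R_+]\subset(0,\infty)$, which is a point for all but countably many $\alpha$, and
\[
R_-\le\liminf_N\frac{\log M_N(\alpha)}N\le\limsup_N\frac{\log M_N(\alpha)}N\le R_+;
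\]
\item[$iii)$] if $\alpha>J_{HP}$, then $M_N(\alpha)=\infty$ for large $N$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Step 1.} The constraint now reads $\int_0^1I_\mu\le R$. This gives monotonicity and the two end values. By Pinsker's inequality, an admissible $\mu$ with marginals $\sigma,\nu$ satisfies $\|\mu-\sigma\times\nu\|\le\int\sqrt{2I_\mu}\le\sqrt{2R}$. Then \eqref{gron} gives the stated bound, and continuity at $0$. For $0<R<R'$, \eqref{exact} gives $J(R')\le J(R)+2K^2e^\kappa(R'-R)/R$. Continuity at $\infty$ follows from \eqref{quant}, since $\mu^{[j]}$ is admissible when $R\ge\log j$.

\textbf{Step 2.} Let $\alpha<J_{RP}$. For each $\sigma$, some product $\sigma\times\nu$ has cost greater than $\alpha$. The product is separately continuous in its factors. We may therefore take $\nu$ to be an ordinary control, and the inequality persists near $\sigma$. Compactness of $\cS$ gives $i)$.

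In $ii)$, the assertions on $J^{-1}(\alpha)$ follow from Step 1. If $0<R<R_-$, theorem \ref{t:proper} gives $J_N^-<\alpha$ for large $N$. A certifying family of size at most $e^{NR}$ would define a protocol securing $\alpha$, the message being the first successful index. So $M_N(\alpha)>e^{NR}$. If $R>R_+$, the lists of theorem \ref{t:proper} certify $\alpha$ for large $N$.

For $iii)$, choose $\sigma$ such that every $\mu\in\cQ(\sigma)$ has cost less than $\alpha$, and $u^N\in\cU_N$ converging to $\sigma$. For any controls $v^N$, all limit points of $\delta_{u^N,v^N}$ lie in $\cQ(\sigma)$. So no control reaches $\alpha$ against $u^N$ when $N$ is large.
\end{proof}

We turn to necessary conditions. Let $\partial g$ be Clarke's generalized gradient \cite{C}, and for $\xi\in\R^n$ put
\begin{multline*}
\cH^\circ(t,x,p,\theta,u,v;\xi)\\ :=\limsup_{(x',u',v')\to(x,u,v),\ s\downarrow0}\frac{\cH(t,x'+s\xi,p,\theta,u',v')-\cH(t,x',p,\theta,u',v')}s .
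\end{multline*}
We consider triples $e=(\mu,p,\theta)$ in which $\mu\in\cQ$, the arc $p$ is Lipschitz, and $\theta:[0,1)\to[0,\infty)$ is nonincreasing and right-continuous. They carry the topology of $\cQ\times C([0,1];\R^n)\times L^1$. With $\nu$ the $V$-marginal of $\mu$, and $\hh$ as in \eqref{free}, set
\[
c_e(t,u,v):=\cH(t,x_\mu(t),p(t),\theta(t),u,v),\qquad\hh_e:=\hh[c_e,\theta,\nu].
\]

\begin{thm}\label{t:mp}
Assume $H1)$--$H3)$ and $0<R<\infty$. Let $\bar\sigma$ minimize $\Phi$, at least locally for the norm $\|\cdot\|$. Then there are a compact set $E$ of triples and a probability measure $\omega$ on $E$ with the following properties. For every $e=(\mu,p,\theta)\in E$:
\begin{itemize}
\item[$i)$] $\mu\in\cA(\bar\sigma)$ and $g(x_\mu(1))=\Phi(\bar\sigma)$;
\item[$ii)$] $p(1)\in\partial g(x_\mu(1))$ and, for a.e.\ $t$ and all $\xi\in\R^n$,
\[
-\dot p(t)\cdot\xi\le\int\cH^\circ(t,x_\mu(t),p(t),\theta(t),u,v;\xi)\,d\mu_t;
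\]
\item[$iii)$] for a.e.\ $t$ with $\theta(t)>0$,
\[
\mu_t=e^{(c_e-\hh_e)/\theta}\,\bar\sigma_t\times\nu_t,\qquad\int e^{(c_e-\hh_e)/\theta}\,\bar\sigma_t(du)\le1\quad\text{for all }v\in V,
\]
and for a.e.\ $t$ with $\theta(t)=0$, we have $c_e=\max_vc_e$ $\mu_t$-a.e.;
\item[$iv)$] $\theta$ is constant on every interval where $z_\mu>0$, and $\theta(1-)z_\mu(1)=0$.
\end{itemize}
Furthermore, $H(t,u):=\int_E\hh_e(t,u)\,\omega(de)$ satisfies
\[
v)\qquad\int H(t,u)\,\bar\sigma_t(du)=\min_{u\in U}H(t,u)\qquad\text{for a.e. }t\in[0,1].
\]
\end{thm}

If $\partial_xf$ and $\partial_xC$ exist and are continuous in $(x,u,v)$, the inequality in $ii)$ is the equation $-\dot p=\int\partial_x\cH\,d\mu_t$.

\begin{proof}
\textbf{Step 1: the set $E$.} By lemma \ref{l:unif} we can choose positive $\eps_j\to0$ with $\sup|\Phi_j-\Phi|\le\eps_j^2$. Let $E_j$ be the set of $j$-extremals at points $\sigma$ with $\|\sigma-\bar\sigma\|\le2\eps_j$. By the theorems of Ascoli and Helly, all the $E_j$ lie in one compact metric space of triples. Let $E$ be the set of subsequential limits of sequences $e^j\in E_j$. It is nonempty and compact.

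In Steps 2 and 3, $e^j=(\mu^j,p^j,\theta^j)\in E_j$ converges along a subsequence to $e=(\mu,p,\theta)$. We write $\sigma^j,\nu^j$ for the marginals of $\mu^j$, and $x^j,z^j,c^j$ for its perturbed trajectory, reserve and integrand. Then $\|\sigma^j-\bar\sigma\|\to0$, $x^j\to x_\mu$ uniformly, and $(c^j,\theta^j)\to(c_e,\theta)$ as in lemma \ref{l:gibbs}$(iii)$.

\textbf{Step 2: conditions $i)$ and $ii)$.} Since $d(\mu^j)\to0$, \eqref{lsc} gives $\mu\in\cA(\bar\sigma)$. Lemma \ref{l:unif} and local minimality give $g(x_\mu(1))\ge\Phi(\bar\sigma)$. This proves $i)$.

The vector $p^j(1)$ is an average of gradients of $g$ at points tending to $x_\mu(1)$, so $p(1)\in\partial g(x_\mu(1))$. Fix $\xi$ and $\delta>0$. Take the difference quotient in the definition of $\cH^\circ$, at $p(t),\theta(t)$, and subtract $\delta^{-1}\mathrm{dist}((u',v'),(u,v))$. Let $D_\delta(t,u,v)$ be the supremum of the result over $|x'-x_\mu(t)|<\delta$, $0<s<\delta$ and all $u',v'$. The quotients are bounded, so $D_\delta$ is an integrand, and it decreases to $\cH^\circ$ as $\delta\downarrow0$. A mollified derivative is a limit of averages of difference quotients. For large $j$ we thus have
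\[
\partial_x\cH_j(t,x^j(t),p(t),\theta(t),u,v)\cdot\xi\le D_\delta(t,u,v).
\]
Replacing $(p,\theta)$ by $(p^j,\theta^j)$ changes the left side by $O(|p^j-p|+|\theta^j-\theta|)$. Integrating \eqref{adjj} and passing to the limit gives, for $t'<t''$,
\[
(p(t')-p(t''))\cdot\xi\le\int_{t'}^{t''}dt\int D_\delta\,d\mu_t .
\]
Let $\delta\downarrow0$ and differentiate. Since $\cH^\circ$ is Lipschitz in $\xi$, a countable dense set of $\xi$ suffices for $ii)$.

\textbf{Step 3: conditions $iii)$ and $iv)$.} For $r>0$, let $\tau_j(r)$ and $\tau(r)$ be the lengths of the intervals $\{\theta^j>r\}$ and $\{\theta>r\}$. Then $\tau_j(r)\to\tau(r)$ for a.e.\ $r$, and $\int\theta^jI_{\mu^j}=\int_0^\infty dr\int_0^{\tau_j(r)}I_{\mu^j}$. Apply \eqref{lsc} on $[0,\tau']$ for each $\tau'<\tau(r)$, and then Fatou's lemma. This gives
\begin{equation}\label{wlsc}
\int\theta I_\mu\le\liminf_j\int\theta^jI_{\mu^j}.
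\end{equation}
By lemma \ref{l:gibbs}$(i)$, $(iii)$, lemma \ref{l:first}$(ii)$ and \eqref{wlsc},
\begin{align}
\Psi(\bar\sigma,c_e,\theta)&\le\liminf_j\Psi(\sigma^j,c^j,\theta^j)=\int c_e\,d\mu-\limsup_j\int\theta^jI_{\mu^j}\label{chain}\\
&\le\int c_e\,d\mu-\int\theta I_\mu\le\Psi(\bar\sigma,c_e,\theta).\notag
\end{align}
Equality holds throughout. Thus $\mu$ attains $\Psi(\bar\sigma,c_e,\theta)$, and lemma \ref{l:gibbs}$(ii)$ gives $iii)$ together with
\begin{equation}\label{dual}
\int\hh_e\,d\bar\sigma=\Psi(\bar\sigma,c_e,\theta).
\end{equation}
It also follows that $\int\theta^jI_{\mu^j}\to\int\theta I_\mu$. Monotonicity gives $\liminf\theta^j(0)\ge\theta(0)$. Passing to the limit in lemma \ref{l:first}$(iii)$, we find
\[
0\ge\theta(0)R+\int_0^1\theta\,\dot z_\mu\,dt=\int z_\mu\,d\lambda,
\]
where $\lambda$ is the positive measure on $(0,1]$ with $\lambda((t,1])=\theta(t)$. Since $z_\mu\ge0$, the measure $\lambda$ is concentrated on $\{z_\mu=0\}$. This proves $iv)$.

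\textbf{Step 4: one triple for each competitor.} Fix $\sigma\in\cS$. We claim that
\begin{equation}\label{one}
\int\hh_e\,d(\sigma-\bar\sigma)\ge0\qquad\text{for some }e\in E.
\end{equation}
Put $\sigma(r)=\bar\sigma+r(\sigma-\bar\sigma)$. For large $j$, local minimality gives $\Phi_j(\sigma(\eps_j))-\Phi_j(\bar\sigma)\ge-2\eps_j^2$. Divide $[0,\eps_j]$ into equal intervals, of a length $s$ to be chosen. One of them, $[r-s,r]$, satisfies
\begin{equation}\label{slope}
\Phi_j(\sigma(r))-\Phi_j(\sigma(r-s))\ge-2\eps_js .
\end{equation}
Let $e^j\in E_j$ be a $j$-extremal at $\sigma^j=\sigma(r)$, and let $\hh^j=\hh[c^j,\theta^j,\nu^j]$. For \emph{every} $u\in U$, define the probability
\[
\pi(t,u):=e^{(c^j-\hh^j)/\theta^j}\nu^j_t\qquad\text{and set}\qquad\chi(t,u):=D(\pi(t,u)\,\|\,\nu^j_t).
\]
Then $\chi\le2j\sup|c^j|$ and $\hh^j=\int c^j\,d\pi-\theta^j\chi$. By lemmas \ref{l:first}$(ii)$ and \ref{l:gibbs}$(ii)$, we have $\mu^j_t=\sigma(r)_t(du)\,\pi(t,u)(dv)$, and hence $I_{\mu^j}(t)=\int\chi\,d\sigma(r)_t$.

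Use the same kernel against $\sigma(r-s)$: put $\mu'_t=\sigma(r-s)_t(du)\,\pi(t,u)(dv)$ and
\[
\iota'(t)=\int\chi\,d\sigma(r-s)_t=D\big(\mu'_t\,\|\,\sigma(r-s)_t\times\nu^j_t\big)\ge I_{\mu'}(t).
\]
Lemma \ref{l:first}$(i)$ gives
\[
\Phi_j(\sigma(r-s))\ge G_j(\mu',\iota')\ge\Phi_j(\sigma(r))-s\int\hh^j\,d(\sigma-\bar\sigma)-K_j's^2,
\]
with $K_j'$ independent of $r$ and $s$. Choose $s$ with $K_j's\le\eps_j$. By \eqref{slope}, $\int\hh^j\,d(\sigma-\bar\sigma)\ge-3\eps_j$. The $\hh^j$ are uniformly bounded and $\|\sigma^j-\bar\sigma\|\to0$, so
\[
\int\hh^j\,d\sigma\ge\int\hh^j\,d\sigma^j-o(1)=\Psi(\sigma^j,c^j,\theta^j)-o(1).
\]
Pass to a subsequence with $e^j\to e\in E$. Lemma \ref{l:gibbs}$(iii)$, \eqref{chain} and \eqref{dual} give \eqref{one}.

\textbf{Step 5: one measure for all competitors.} Let $\Gamma(e,\sigma):=\int\hh_e\,d(\sigma-\bar\sigma)$. It is bounded and affine in $\sigma$. By \eqref{dual} and lemma \ref{l:gibbs}$(iii)$, it is upper semicontinuous in $e\in E$. Apply the minimax theorem to $\int\Gamma(e,\sigma)\,\omega(de)$, with $\omega$ ranging over the probabilities on $E$. By \eqref{one}, some $\omega$ makes this integral nonnegative for all $\sigma$.

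Taking limits of dyadic averages, we may choose $\nu_t$ and $\theta(t)$ jointly Borel in $(e,t)$. Then $H$ is an integrand by dominated convergence, and $\int H\,d(\sigma-\bar\sigma)\ge0$ for all $\sigma$ by Fubini's theorem. Choosing for $\sigma$ a measurable minimizer of $H(t,\cdot)$ gives $v)$.
\end{proof}

\noindent\textbf{Comments:}
\begin{enumerate}
\item Where $\theta=0$, the function $\hh_e=\max_vp\cdot f$ is the hyperrelaxed Hamiltonian of \cite{W72,P}. With no channel, \eqref{free} tends to $\int p\cdot f\,d\nu_t$ as $\theta\to\infty$, which is the Hamiltonian against a relaxed adversary. The term $\theta C$ in $v)$ rewards the first player for jamming the channel. Its derivative in $ii)$ draws the second player towards states with better reception.

\item Inequality constraints of the kind considered in \cite{P} are covered by theorem \ref{t:mp}. Suppose that $h_0,\hat h$ are Lipschitz and that $h_0(x_\mu(1))$ depends only on $\sigma$. Let $\bar\sigma$ minimize it, with value $\bar h_0$, subject to $\hat h(x_\mu(1))\le0$ for all $\mu\in\cA(\sigma)$. Then $\bar\sigma$ solves $(IP)$ for $g=\max\{h_0-\bar h_0,\hat h\}$. We do not treat equality constraints or time-dependent control sets.

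\item Imperfect detection of the current value $u(t)$ reduces to our model when $W$ does not depend on $x$. Suppose that, before acting on $T_k$, the second player also reads a symbol $s_k$ from a finite set $\Sigma$, drawn with independent noise from a law $S(\cdot|u_k)$ that is continuous in $u_k$. Reacting to $s_k$ amounts to choosing beforehand a control $w$ with values in $V^\Sigma$. Let $\bar x$ be the trajectory of $\bar f(t,x,u,w):=\sum_sS(s|u)f(t,x,u,w(s))$. The integrals over $T_k$ of $f(t,\bar x,u,w(s_k))-\bar f(t,\bar x,u,w)$ are martingale differences bounded by $2K/N$. The inequalities of Doob and Gronwall give $\E\|x-\bar x\|_\infty=O(N^{-1/2})$. Once the sensor noise is fixed, the rule for $w$ is a protocol in the sense of section 3. Hence both values converge to the value of $(IP)$ for the data $(V^\Sigma,\bar f)$.
\end{enumerate}

\section{An Example}

Let $n=1$, $x_0=0$, $g(x)=x$ and $f=f(t,u,v)$, with no channel. For continuous $k$ on $U\times V$, let $\operatorname{val}k:=\max_q\min_u\int k(u,v)\,q(dv)$ be the mixed value of the static game $k$. Then, for $0<R<\infty$,
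\begin{equation}\label{formula}
J(R)=\inf_{\theta>0}\ \theta\Big(R+\int_0^1\log\operatorname{val}e^{f(t,\cdot,\cdot)/\theta}\,dt\Big).
\end{equation}
Indeed, the problem defining $\Phi(\sigma)$ is now convex, and products satisfy its constraint strictly. Lagrange duality gives $\Phi(\sigma)=\inf_{\theta>0}(\theta R+\Psi(\sigma,f,\theta))$, with $\theta$ constant. By lemma \ref{l:gibbs} and the minimax theorem,
\[
\inf_\sigma\Psi(\sigma,f,\theta)=\max_{q\in\cS_P}\int_0^1\min_u\hh[f,\theta,q](t,u)\,dt .
\]
A measurable choice of the best $q_t$ gives \eqref{formula}.

Now consider the example of \cite{P}:
\[
\dot y=|y|\,uv,\qquad y(0)=1,\qquad U=V=\{-1,1\},\qquad\text{cost }y(1).
\]
Trajectories stay in $[e^{-1},e]$, so the hypotheses hold after truncation. For $x=\log y$ we have $\dot x=uv$, and $\operatorname{val}e^{uv/\theta}=\cosh(1/\theta)$. Put
\[
r(m):=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad0\le m\le1 .
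\]
For $R=r(m)$ with $0<m<1$, the infimum in \eqref{formula} is attained when $\tanh(1/\theta)=m$, and it equals $m$. Returning to the cost $y(1)$, we obtain
\[
J(r(m))=e^m\quad(0\le m\le1),\qquad J(R)=e\quad(R\ge\log2).
\]
In particular $J_{RP}=1$ and $J_{HP}=e$. For $0<m<1$, the conditions of theorem \ref{t:mp} for the cost $x(1)$ hold with $\bar\sigma_t$ and $\nu_t$ uniform and with $\omega$ concentrated on one triple:
\[
\mu_t(u,v)=\frac{1+m\,uv}4,\qquad p=1,\qquad\theta=\frac1{\operatorname{artanh}m}.
\]
Finally, theorem \ref{t:scen} gives
\[
M_N(\alpha)=\exp\big(N\,r(\log\alpha)+o(N)\big),\qquad1<\alpha<e .
\]
The original problem has value $e$, since the second player can reply with $v=u$. Yet certifying even the level $2$ takes $(1.30\ldots)^{N+o(N)}$ scenarios.

\end{document}
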